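# The Limits of Extrapolation in the Bregman Proximal Stochastic Gradient Method with a Well-Conditioned Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how much extrapolation can accelerate BPSGE, the Bregman proximal stochastic gradient method of Wang, Liu, Cui and Han, for kernels with condition number at most $1+\mu\le2$. Let $\bar L$ be the upper smooth-adaptability constant, $\ell\le\bar L$ the total negative curvature, $\gamma$ the variance reduction constant and $\Delta$ the initial gap. Over all parameter sequences obeying the method's safeguard and stepsize rule, the best worst-case number of iterations to an $\varepsilon$-stationary point is, for small $\varepsilon$, of order
$$\big(\sqrt{\bar L\ell}+\mu\bar L+\gamma\big)\Delta\varepsilon^{-2}.$$
This holds up to absolute constants and, for estimators with memory, the square root of a logarithm in the last term. A periodic schedule attains the bound, and the lower bound holds even for parameters chosen with full knowledge of the problem. Without the safeguard, the same family of schedules improves $\mu$ to $\mu^2$. We prove that this is optimal up to a factor $\log(2/\mu)$ for constant stepsizes $\eta\le1/\bar L$ and deterministic extrapolation rules based on the objective and the past iterates. Both kernel obstructions occur on convex problems in dimension at most two.

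## 1 Introduction

We are concerned with approximate stationary points of
$$\min_{x\in\mathbb R^d}\ \Phi(x):=f(x)+h(x).\tag{1}$$
Here $f$ is typically a finite sum, accessed through a gradient estimator. Its curvature relative to a kernel $\psi$ lies between $-\underline L$ and $\bar L$. The regularizer $h$ is $\alpha$-weakly convex, and we write $\ell=\underline L+\alpha$.

**Bregman methods with extrapolation.** Zhang et al. (2019) and Mukkamala et al. (2020) added extrapolation to the Bregman proximal gradient method of Bolte et al. (2018). Both control it by a *safeguard*, an inequality between two Bregman distances. Wang et al. (2024) combined this device with a variance reduction framework similar to that of Driggs et al. (2021). They proved an $\mathcal O(\varepsilon^{-2})$ complexity for the resulting method, BPSGE. Extrapolation helps in their experiments, where the safeguard is not checked, but it does not improve their bound.

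**Accelerated Euclidean methods.** For the Euclidean kernel, convex $h$ and exact gradients, methods that solve regularized subproblems reduce the complexity from order $\bar L\Delta\varepsilon^{-2}$ to order $\sqrt{\bar L\underline L}\,\Delta\varepsilon^{-2}$. See Carmon et al. (2018), up to a logarithm, and Lan et al. (2023). This order is optimal for linear-span methods (Zhou and Gu 2019). The single-loop bound of Liang et al. (2021) involves the diameter of the domain.

**Obstructions to acceleration.** Dragomir et al. (2022) showed that convex Bregman methods cannot be accelerated uniformly over all kernels, and Aguirre and Ostrovskii (2026) treat the entropy. These results do not concern well-conditioned kernels, which act like a small relative error in the gradient. For strongly convex problems with condition number $\varkappa$, acceleration tolerates relative errors of order $\varkappa^{-1/4}$. The lower bound of Vasin and Gasnikov (2026) for linear-span methods excludes only errors much larger than $1/\log\varkappa$.

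Two questions remain. Firstly, can any choice of the parameters of BPSGE improve its worst-case complexity, and by how much? Secondly, what does the safeguard cost? Table 1 summarizes our answers.

| Parameters of BPSGE | Upper bound | Lower bound |
|---|---|---|
| No extrapolation | $\bar L+\gamma$ | – |
| Any sequence obeying the safeguard and stepsize rule | $\sqrt{\bar L\ell}+\mu\bar L+\tilde\gamma$ | $\sqrt{\bar L\ell}+\mu\bar L+\gamma$ |
| No safeguard, constant $\eta\le1/\bar L$, deterministic rule | $\sqrt{\bar L\ell}+\mu^2\bar L+\tilde\gamma$ | $\sqrt{\bar L\ell}+\frac{\mu^2\bar L}{\log(2/\mu)}+\gamma$ |

*Table 1: The factor multiplying $\Delta\varepsilon^{-2}$ for small $\varepsilon$ under Assumption 1, up to absolute constants. By (6), $\tilde\gamma$ exceeds $\gamma$ by at most the square root of a logarithm.*

For kernels with condition number at most $1+\mu\le2$ and for $\ell\le\bar L$, our contributions are the following.

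- We give a periodic extrapolation schedule that attains the upper bounds in Table 1 (Theorem 1 and Corollary 1). It leaves the BPSGE update unchanged.
- We construct a single problem on which no sequence obeying the safeguard and stepsize rule beats the lower bound in the second row (Theorem 2). On convex problems with exact gradients, the best worst-case complexity for $\mu>0$ and small $\varepsilon$ is therefore $\Theta(\mu\bar L\Delta\varepsilon^{-2})$.
- We prove the lower bound in the third row (Theorem 3). It covers adaptive restart and line search on the objective. In particular, at condition number $2$ such rules gain at most a constant factor in the worst case, even on a convex problem in the plane.

Section 2 collects definitions and Section 3 describes the method and the schedule. Section 4 states the bounds, and Section 5 lists what remains open.

## 2 Preliminary

The norm is Euclidean and $\partial$ is the limiting subdifferential. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

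**Definition 1** (Mukkamala et al. 2020). Let $D_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle$. The pair $(f,\psi)$ is *$(\bar L,\underline L)$-smooth adaptable* if, for all $x,y$,
$$-\underline LD_\psi(x,y)\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\bar LD_\psi(x,y).$$

**Definition 2.** A point $x$ is *$\varepsilon$-stationary* if $\operatorname{dist}(0,\partial\Phi(x))\le\varepsilon$.

## 3 Algorithm

**Assumption 1.** The constants satisfy $\bar L,\Delta>0$, $\underline L,\alpha\ge0$ and $\ell=\underline L+\alpha\le\bar L$. Moreover:

- (i) $\psi$ is $1$-strongly convex on $\mathbb R^d$ and $\nabla\psi$ is $(1+\mu)$-Lipschitz, with $0\le\mu\le1$.
- (ii) $f$ is continuously differentiable and $(f,\psi)$ is $(\bar L,\underline L)$-smooth adaptable.
- (iii) $h$ is proper and lower semicontinuous, $h+\frac\alpha2\|\cdot\|^2$ is convex, and $\Phi(x_0)-\inf\Phi\le\Delta$.

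> **Algorithm 1: the BPSGE iteration** (Wang et al. 2024). Set $x_{-2}=x_{-1}=x_0$. For $k=0,1,\dots$:
>
> 1. Choose $\beta_k\in[0,1)$ and put $\bar x_k=x_k+\beta_k(x_k-x_{k-1})$.
> 2. Obtain an estimate $\tilde\nabla f(\bar x_k)=\nabla f(\bar x_k)+e_k$.
> 3. Choose $0<\eta_k\le1/\bar L$ and let $x_{k+1}$ minimize $h(x)+\langle\tilde\nabla f(\bar x_k),x\rangle+D_\psi(x,\bar x_k)/\eta_k$.

**Definition 3** (Variance reduced estimator). There are constants $V_1,V_\Gamma\ge0$, $\tau\in(0,1]$ and random variables $\Gamma_k\ge0$, with $\Gamma_0=0$, such that
$$\begin{aligned}\mathbb E_k\|e_k\|^2&\le\Gamma_k+V_1\big(\|x_k-x_{k-1}\|^2+\|x_{k-1}-x_{k-2}\|^2\big),\\ \mathbb E_k\Gamma_{k+1}&\le(1-\tau)\Gamma_k+V_\Gamma\big(\|x_k-x_{k-1}\|^2+\|x_{k-1}-x_{k-2}\|^2\big).\end{aligned}$$
Here $\mathbb E_k$ conditions on the past. We put $\gamma=\sqrt{2(V_1+V_\Gamma/\tau)}$, and say that the estimator has *memory* if $V_\Gamma>0$.

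These are the second-moment conditions in Definition 4 of Wang et al. (2024), started from a full gradient. We assume them throughout. The estimators in our lower bounds also satisfy the remaining conditions of that definition.

**Definition 4** (Admissible run). A run of Algorithm 1 is *admissible* if the stepsizes are nonincreasing and, for some constants $0<\delta_0<\delta<1$ and all $k$,
$$D_\psi(x_k,\bar x_k)\le\frac{\delta-\delta_0}{1+\underline L\eta_{k-1}}D_\psi(x_{k-1},x_k),\tag{2}$$
$$\eta_k(\alpha+2\gamma)\le1-\delta,\tag{3}$$
where $\eta_{-1}=\eta_0$. These are the safeguard and the stepsize rule of Wang et al. (2024).

Our upper bounds use a constant stepsize $\eta$ and epochs of $T$ iterations. Let $n_k=T-(k\bmod T)$ be the number of steps left in the current epoch. The *countdown schedule* is
$$\beta_k=0\quad\text{if }n_k=T,\qquad\beta_k=\frac{n_k-1}{n_k+4}\quad\text{otherwise}.\tag{4}$$

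**Remark 1.** For $T=1$ there is no extrapolation. Decreasing momentum, and a Lyapunov function anchored at the last iterate, come from the convex Euclidean methods OGM-G (Kim and Fessler 2021) and FISTA-G (Lee et al. 2021). Schedule (4) damps more strongly. We use the resulting slack to absorb negative curvature, the kernel and the estimator error.

## 4 Complexity Analysis

We first prove upper bounds and then lower bounds. The proofs are given in the appendix.

### 4.1 Upper Bound Analysis

Put $G_k=\bar x_k-x_{k+1}$ and $\hat G_k=\nabla\psi(\bar x_k)-\nabla\psi(x_{k+1})$. We begin with one step.

**Lemma 1.** *Under Assumption 1, a step with stepsize $\eta$ satisfies, for every $x$,*
$$\eta\big(\Phi(x_{k+1})-\Phi(x)\big)\le\langle\hat G_k-\eta e_k,x_{k+1}-x\rangle+3\eta\bar L\|G_k\|^2+2\eta\ell\|x_{k+1}-x\|^2.$$
*Moreover, $\eta\operatorname{dist}(0,\partial\Phi(x_{k+1}))\le4\|G_k\|+\eta\|e_k\|$.*

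The main estimate concerns one epoch and holds pathwise.

**Lemma 2.** *Suppose that Assumption 1 holds, that (4) is used, and that $\eta\bar L$, $\eta\ell T^2$ and $\mu^2(T-1)$ are below a sufficiently small absolute constant. Let $I_j=\{jT,\dots,(j+1)T-1\}$ and $\mathcal E_j=\eta^2\sum_{k\in I_j}\|e_k\|^2/n_k$. There is a nonnegative quadratic form $Q_j$ in the iterates such that*
$$Q_j\le\frac{8\eta}{T(T+7)}\big(\Phi(x_{jT})-\Phi(x_{(j+1)T})\big)+C\mathcal E_j,$$
$$\sum_{k\in I_j}\frac{\|x_{k+1}-x_k\|^2}{n_k}\le CT^2Q_j,\qquad\eta^2\operatorname{dist}(0,\partial\Phi(x_{(j+1)T}))^2\le C(Q_j+\mathcal E_j).$$

Variance reduction is compatible with the weights $1/n_k$.

**Lemma 3.** *Let $\gamma_T^2=2\big(V_1+(1+\log T)V_\Gamma/\tau\big)$. For every $K$,*
$$\sum_{k<K}\frac{\mathbb E\|e_k\|^2}{n_k}\le C\gamma_T^2\sum_{k<K}\frac{\mathbb E\|x_{k+1}-x_k\|^2}{n_k}.$$

Combining Lemmas 2 and 3 gives the accelerated rate.

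**Theorem 1.** *There is an absolute constant $c_0\in(0,1/12]$ with the following property. Suppose that Assumption 1 holds and*
$$\max\{\eta\bar L,\ \eta\ell T^2,\ \eta\gamma_TT,\ \mu^2(T-1)\}\le c_0.\tag{5}$$
*Then Algorithm 1 with schedule (4) satisfies*
$$\sum_{j\ge1}\mathbb E\operatorname{dist}(0,\partial\Phi(x_{jT}))^2\le\frac{C\Delta}{\eta T^2}.$$
*If also $\mu(T-1)\le c_0$, the run is admissible.*

Define
$$\tilde\gamma=\gamma\quad\text{if }V_\Gamma=0,\qquad\tilde\gamma=\gamma\sqrt{\log(3+\bar L/\gamma)}\quad\text{otherwise}.\tag{6}$$

**Corollary 1.** *Let Assumption 1 hold, let $p\in\{1,2\}$, and suppose that $\Lambda_p:=\sqrt{\bar L\ell}+\mu^p\bar L+\tilde\gamma>0$. Use (4) with*
$$\eta=\frac{c_0}{\bar L+\gamma},\qquad T=\max\{1,\lfloor c_0\bar L/\Lambda_p\rfloor\}.$$
*After at most $T+C\Lambda_p\Delta\varepsilon^{-2}$ iterations, a uniformly chosen epoch endpoint $\hat x$ satisfies $\mathbb E\operatorname{dist}(0,\partial\Phi(\hat x))^2\le\varepsilon^2$. For $p=1$ the run is admissible.*

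### 4.2 Lower Bound Analysis

In this subsection we fix constants as in Assumption 1 and $\gamma\ge0$. The accuracy $\varepsilon$ is below a threshold that depends only on these constants.

**Theorem 2.** *There is a problem satisfying Assumption 1, with exact gradients, on which no admissible run has an $\varepsilon$-stationary iterate $x_k$ with*
$$k\le c\big(\sqrt{\bar L\ell}+\mu\bar L+\gamma\big)\Delta\varepsilon^{-2}.$$
*The term $\mu\bar L$ is obtained with $d=1$, $h=0$, a convex $f$ and an analytic kernel.*

The kernel in this example has an oscillating second derivative. Where it rises, (2) forces the iterates to slow down. Where it falls, the restriction $\beta_k<1$ prevents them from recovering the lost speed. The term $\sqrt{\bar L\ell}$ is essentially known (Carmon et al. 2021; Zhou and Gu 2019), and we include a short version of the chain argument for completeness.

We now drop (2) and (3). A *deterministic rule* chooses $\beta_k$ as an arbitrary function of the constants, $\varepsilon$, the functions $f$ and $h$, the iterates $x_0,\dots,x_k$, and the values of $\psi$ and $\nabla\psi$ at those iterates.

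**Theorem 3.** *For every constant stepsize $\eta\le1/\bar L$ and every deterministic rule, there are a problem satisfying Assumption 1 and an estimator with constant $\gamma$ such that no iterate $x_k$ with*
$$k\le c\Big(\sqrt{\bar L\ell}+\frac{\mu^2\bar L}{\log(2/\mu)}+\gamma\Big)\Delta\varepsilon^{-2}$$
*is $\varepsilon$-stationary. The middle term, read as $0$ when $\mu=0$, is obtained with $d=2$, $h=0$, exact gradients and a $C^\infty$ kernel. In that example $f$ is convex, piecewise quadratic, and independent of $\eta$ and the rule.*

Here the objective is a straight valley. When the iterates move fast along it, the kernel amplifies a transverse oscillation by parametric resonance. Once the transverse gradient is large, a relative error of order $\mu$ suffices to reverse the force along the valley. The rule can damp the oscillation only by giving up speed.

**Remark 2.**

- With exact gradients and $\ell>0$, admissible runs retain the Euclidean order $\sqrt{\bar L\ell}$ if and only if $\mu=\mathcal O((\ell/\bar L)^{1/2})$. Without the safeguard, $\mu=\mathcal O((\ell/\bar L)^{1/4})$ suffices. The exponent $1/4$ is optimal for the rules of Theorem 3.
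- The terms involving $\mu$ are lower bounds for Algorithm 1, not for all first-order methods. Switching to the Euclidean kernel removes them.
- The term $\gamma$ comes from (3) in Theorem 2 and from a biased estimator in Theorem 3. The latter is a statement about the variance reduction framework, not about SAGA or SARAH in particular.

### 4.3 Kernels with a Slowly Varying Hessian

The Hessians of our hard kernels vary on a length scale proportional to $\varepsilon$. Some such roughness is necessary.

**Proposition 1.** *Suppose that gradients are exact and $\ell>0$. In Assumption 1, replace (i) by the conditions that $\psi$ is $C^2$, $\nabla^2\psi\succeq I$, and*
$$\nabla^2\psi(y)\preceq\exp(H\|x-y\|)\,\nabla^2\psi(x)\quad\text{for all }x,y,$$
*where $H>0$. Suppose that $\nabla^2\psi\preceq MI$ on $\{\Phi\le\Phi(x_0)\}$. Use (4) with $\eta=c_0/(2\bar L)$ and $T=\lfloor\sqrt{\bar L/\ell}\rfloor$, but replace $\beta_k$ by $0$ whenever (2) fails for $1-\delta=\delta_0=1/(T+3)$. Then an $\varepsilon$-stationary iterate appears within*
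$$CM\sqrt{\bar L\ell}\,\Delta\varepsilon^{-2}+CH^2T^5\Delta/\bar L+T$$
*iterations.*

The quartic kernel $\frac14\|x\|^4+\frac12\|x\|^2$ has $H=3$, because its third derivative has norm at most $6\|x\|\le3(1+\|x\|^2)$.

## 5 Conclusion

For kernels with condition number at most $2$ and for $\ell\le\bar L$, we determined the best worst-case complexity of admissible BPSGE runs at small $\varepsilon$. The bounds match up to constants for estimators without memory. Removing the safeguard changes the kernel term from $\mu\bar L$ to $\mu^2\bar L$, up to a logarithm.

We have not closed the two logarithmic gaps in Table 1. Without the safeguard, our kernel lower bound does not cover randomized rules, varying stepsizes, or rules that inspect the kernel away from the iterates.

## References

- Aguirre, J. M.; Ostrovskii, D. M. 2026. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476.
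- Bolte, J.; Sabach, S.; Teboulle, M.; Vaisbourd, Y. 2018. First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems. *SIAM J. Optim.* 28.
- Carmon, Y.; Duchi, J. C.; Hinder, O.; Sidford, A. 2018. Accelerated methods for nonconvex optimization. *SIAM J. Optim.* 28.
- Carmon, Y.; Duchi, J. C.; Hinder, O.; Sidford, A. 2021. Lower bounds for finding stationary points II: first-order methods. *Math. Program.* 185.
- Dragomir, R.-A.; Taylor, A.; d'Aspremont, A.; Bolte, J. 2022. Optimal complexity and certification of Bregman first-order methods. *Math. Program.* 194.
- Driggs, D.; Tang, J.; Liang, J.; Davies, M.; Schönlieb, C.-B. 2021. A stochastic proximal alternating minimization for nonsmooth and nonconvex optimization. *SIAM J. Imaging Sci.* 14.
- Kim, D.; Fessler, J. A. 2021. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. *J. Optim. Theory Appl.* 188.
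- Lan, G.; Ouyang, Y.; Zhang, Z. 2023. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139.
- Lee, J.; Park, C.; Ryu, E. K. 2021. A geometric structure of acceleration and its role in making gradients small fast. *NeurIPS*.
- Liang, J.; Monteiro, R. D. C.; Sim, C.-K. 2021. A FISTA-type accelerated gradient algorithm for solving smooth nonconvex composite optimization problems. arXiv:1905.07010.
- Mukkamala, M. C.; Ochs, P.; Pock, T.; Sabach, S. 2020. Convex-concave backtracking for inertial Bregman proximal gradient algorithms in nonconvex optimization. *SIAM J. Math. Data Sci.* 2.
- Nemirovski, A.; Yudin, D. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Vasin, A.; Gasnikov, A. 2026. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643.
- Wang, Q.; Liu, Z.; Cui, C.; Han, D. 2024. A Bregman proximal stochastic gradient method with extrapolation for nonconvex nonsmooth problems. *AAAI*. arXiv:2401.02040.
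- Zhang, X.; Barrio, R.; Martínez, M. A.; Jiang, H.; Cheng, L. 2019. Bregman proximal gradient algorithm with extrapolation for a class of nonconvex nonsmooth minimization problems. arXiv:1904.11295.
- Zhou, D.; Gu, Q. 2019. Lower bounds for smooth nonconvex finite-sum optimization. arXiv:1901.11224.

## Appendix A: Mathematical Proofs

### A.1 Proof of Lemma 1

By optimality, $\xi=\hat G_k/\eta-e_k-\nabla f(\bar x_k)$ belongs to $\partial h(x_{k+1})$. Weak convexity and Definition 1 give
$$h(x_{k+1})-h(x)\le\langle\xi,x_{k+1}-x\rangle+\tfrac\alpha2\|x_{k+1}-x\|^2,$$
$$f(x_{k+1})-f(x)\le\langle\nabla f(\bar x_k),x_{k+1}-x\rangle+\bar LD_\psi(x_{k+1},\bar x_k)+\underline LD_\psi(x,\bar x_k).$$
Add these inequalities. The first claim follows from $D_\psi(x,y)\le\|x-y\|^2$, $\|x-\bar x_k\|^2\le2\|x-x_{k+1}\|^2+2\|G_k\|^2$ and $\underline L\le\bar L$.

The same bound on $D_\psi$ shows that $\nabla f$ is $2\bar L$-Lipschitz. Since $\nabla f(x_{k+1})+\xi\in\partial\Phi(x_{k+1})$ and $\|\hat G_k\|\le2\|G_k\|$, the second claim follows. ∎

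### A.2 Proof of Lemma 2

Multiplying $f$, $h$ and the errors by $\eta$, we may take $\eta=1$. The function $\psi-\frac12\|\cdot\|^2$ is convex with $\mu$-Lipschitz gradient, so
$$\|\hat G_k-G_k\|\le\mu\|G_k\|,\qquad\langle\hat G_k,G_k\rangle\ge\|G_k\|^2.\tag{7}$$

**Coordinates.** Index the epoch backwards: $y_n=x_{(j+1)T-n}$ for $0\le n\le T$, and $y_{T+1}:=y_T$. In this proof, $G_n$ and $e_n$ refer to the step from $y_n$ to $y_{n-1}$. Its extrapolated point is $y_n+\frac{n-1}{n+4}(y_n-y_{n+1})$, also when $n=T$. Put
$$\sigma_n=\frac{n(n+7)}2,\qquad p_n=\frac{y_0-y_n}{\sigma_n},\qquad q_n=p_n-p_{n-1},\qquad m_n=\frac{n-1}{n+4}\,\sigma_{n+1},$$
with $q_1:=0$. The sequence $m_n$ is increasing, and
$$\sigma_{n-1}-m_n=\frac{(n-1)(n+16)}{2(n+4)}\in\Big[\frac{n-1}2,\,2n\Big].$$
Since $\sigma_n-\sigma_{n-1}=n+3$, we have
$$y_{n-1}-y_n=(n+3)p_n+\sigma_{n-1}q_n,\qquad y_n-y_{n+1}=(n+4)p_n+\sigma_{n+1}q_{n+1}.\tag{8}$$
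Therefore
$$G_n=-4p_n+m_n(q_{n+1}-q_n)-(\sigma_{n-1}-m_n)q_n.\tag{9}$$

Define
$$Q=\|p_1\|^2+\|p_T\|^2+\sum_{n=2}^T\big(n\|q_n\|^2+m_n\|q_{n+1}-q_n\|^2\big).$$
Summing the increments $q_i$ from either end and using Cauchy–Schwarz gives
$$\|p_n\|^2\le Q\big(1+\min\{\log n,\log(T/n)\}\big),\qquad1\le n\le T.$$
Together with (8) and (9), this yields
$$\sum_{n=1}^T\frac{\|G_n\|^2}{n^2}\le CQ,\qquad\sum_{n=1}^T\Big(n\|p_n\|^2+\frac{\|y_{n-1}-y_n\|^2}n\Big)\le CT^2Q.\tag{10}$$
The second inequality of the lemma follows. The third follows from $G_1=-4p_1$ and Lemma 1.

**Telescoping.** Let $a_n=(\Phi(y_n)-\Phi(y_0))/\sigma_n$. For $n\ge2$, apply Lemma 1 at $x=y_n$ with weight $1/\sigma_n$, and at $x=y_0$ with weight $1/\sigma_{n-1}-1/\sigma_n$. The weighted sum of the vectors $y_{n-1}-x$ is $q_n$. By (7),
$$a_{n-1}-a_n\le\langle G_n,q_n\rangle+R_n,$$
where
$$R_n=(\mu\|G_n\|+\|e_n\|)\|q_n\|+\frac{3\bar L\|G_n\|^2}{\sigma_{n-1}}+2\ell\Big(\frac{\|y_{n-1}-y_n\|^2}{\sigma_n}+(n+3)\|p_{n-1}\|^2\Big).$$
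By (9),
$$\begin{aligned}\langle G_n,q_n\rangle={}&2\|p_{n-1}\|^2-2\|p_n\|^2-(2+\sigma_{n-1}-m_n)\|q_n\|^2\\&+\tfrac{m_n}2\big(\|q_{n+1}\|^2-\|q_n\|^2-\|q_{n+1}-q_n\|^2\big).\end{aligned}$$
As $y_{T+1}=y_T$, (8) gives $q_{T+1}=-(T+4)p_T/\sigma_{T+1}$, so $m_T\|q_{T+1}\|^2\le2\|p_T\|^2$. Because $m_n$ is increasing,
$$\sum_{n=2}^T\langle G_n,q_n\rangle\le2\|p_1\|^2-\|p_T\|^2-\frac12\sum_{n=2}^T\big(n\|q_n\|^2+m_n\|q_{n+1}-q_n\|^2\big).$$
The last step has no extrapolation. Lemma 1 at $x=y_1$ and (7) give, for small $\bar L$,
$$a_1\ge4(1-5\bar L)\|p_1\|^2-\|e_1\|\|p_1\|\ge3\|p_1\|^2-\|e_1\|^2.$$
Hence $a_T\ge Q/2-\|e_1\|^2-\sum_{n=2}^TR_n$.

Finally, (10) and Cauchy–Schwarz give
$$\sum_{n=2}^TR_n\le C\big(\mu\sqrt{T-1}+\bar L+\ell T^2\big)Q+\sqrt{Q\mathcal E_j}\le\frac Q4+2\mathcal E_j$$
under the smallness hypothesis. Thus $Q\le4a_T+12\mathcal E_j$, which is the first inequality. ∎

### A.3 Proof of Lemma 3

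We claim that the average of $1/n_k$ over any window $\{i,\dots,i+m-1\}$ is at most $5(1+\log T)/n_i$. If $m\le n_i/2$, every term is at most $2/n_i$. Otherwise, the window meets at most $m/T+2$ epochs, each contributing at most $1+\log T$ to the sum, and $1/T+2/m\le5/n_i$.

A geometric law on $\{i,i+1,\dots\}$ is a mixture of uniform laws on such windows. Therefore
$$\sum_{k\ge i}\frac{(1-\tau)^{k-i}}{n_k}\le\frac{5(1+\log T)}{\tau n_i}.\tag{11}$$
Let $u_k=\mathbb E(\|x_k-x_{k-1}\|^2+\|x_{k-1}-x_{k-2}\|^2)$. Definition 3 gives
$$\mathbb E\|e_k\|^2\le V_1u_k+V_\Gamma\sum_{i<k}(1-\tau)^{k-1-i}u_i.$$
Divide by $n_k$, sum over $k<K$ and apply (11). Since $1/n_{k+1}\le2/n_k$, the remaining shifts of index cost an absolute factor. ∎

### A.4 Proof of Theorem 1 and Corollary 1

The subproblem is strongly convex, so $x_{k+1}$ is a Lipschitz function of $(\bar x_k,e_k)$. By induction, all iterates have finite second moments. Thus $\Sigma=\sum_{j<J}\mathbb EQ_j$ is finite. Lemmas 2 and 3 give
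$$\sum_{j<J}\mathbb E\mathcal E_j\le C(\eta\gamma_TT)^2\Sigma,\qquad\Sigma\le\frac{8\eta\Delta}{T^2}+Cc_0^2\Sigma.$$
For small $c_0$ we obtain $\Sigma\le16\eta\Delta/T^2$. The third inequality of Lemma 2 proves the rate as $J\to\infty$.

For admissibility, let $\theta=1/(T+3)$ and $1-\delta=\delta_0=\theta$. By (5), $\eta(\ell+2\gamma)\le3c_0/T\le\theta$, which gives (3). If $T=1$, then (2) is trivial. Otherwise $\mu\le\theta$ and $\beta_k^2\le\beta_k\le1-5\theta$. Now (2) follows from
$$D_\psi(x_k,\bar x_k)\le(1+\mu)\beta_k^2D_\psi(x_{k-1},x_k),\qquad(1+\theta)^2(1-5\theta)\le1-2\theta.$$

In Corollary 1, condition (5) is immediate if $T=1$. If $T\ge2$, it follows from $T\le c_0\bar L/\Lambda_p$, which also gives $\gamma_T\le\tilde\gamma$ and $\mu^pT\le c_0$. In both cases $1/(\eta T)\le C\Lambda_p$. It suffices to run $\lceil C\Delta/(\eta T^2\varepsilon^2)\rceil$ epochs. ∎

### A.5 Proof of Theorem 2

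We give one problem for each positive term and use the one whose term is largest. All runs start at $0$.

**The ramp.** Let $s=2\varepsilon$, $X=\Delta/(2s)$ and
$$\phi(t)=-st+\tfrac{\bar L}2\max\{t-X,0\}^2.$$
This function is convex and $\bar L$-smooth, and $\phi(0)-\min\phi\le\Delta$ for small $\varepsilon$. Write $t_k$ and $\bar t_k$ for the iterates and extrapolated points in this coordinate, and $\nu_k=t_k-t_{k-1}$ for the speed.

Suppose that $\nu_{k+1}\le S$ as long as $\bar t_0,\dots,\bar t_k\le X$. By induction, $t_k,\bar t_k\le(k+1)S\le X$ for $k\le X/S-1$, and these iterates are not $\varepsilon$-stationary. Hence, for small $\varepsilon$,
$$\text{a speed bound }S=Cs/\Lambda\text{ gives the lower bound }c\Lambda\Delta\varepsilon^{-2}.\tag{12}$$
In proving a speed bound, we may assume that $\phi'(\bar t_k)=-s$.

**The term $\gamma$.** Take $f=\phi$, $h=0$ and $\psi=t^2/2$. Conditions (2) and (3) give $\nu_{k+1}\le\sqrt\delta\,\nu_k+(1-\delta)s/(2\gamma)$. Hence $\nu_k\le s/\gamma$, and (12) applies.

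**The term $\mu\bar L$.** Take $f=\phi$ and $h=0$. Put $u=s/\bar L$ and $S=6000u/\mu$, and let
$$\psi''(t)=1+\frac\mu2\Big(1+\sin\frac t{4S}\Big).$$
The update gives $0<t_{k+1}-\bar t_k\le u$, so $0<\nu_{k+1}\le\beta_k\nu_k+u$.

Suppose that $m$ is the first index with $\nu_m>2S$. Then $m>30$. For $m-30\le k<m$ we have $2S<\nu_m\le\beta_k\nu_k+30u$, and hence
$$S\le\nu_k\le2S,\qquad(1-\beta_k)\nu_k<30u.\tag{13}$$
These thirty points $t_k$ span at least $29S>8\pi S$, with gaps at most $2S$. One of them is therefore within $S$ of a multiple of $8\pi S$. For that $k$ we have $\psi'''\ge\mu/(16S)$ on $[t_{k-1},\bar t_k]$.

The formula $D_\psi(a,b)=\int_a^b(t-a)\psi''(t)\,dt$ now gives
$$D_\psi(t_{k-1},t_k)\le\frac{\nu_k^2}2\Big(\psi''(t_k)-\frac{\mu\nu_k}{48S}\Big),\qquad D_\psi(t_k,\bar t_k)\ge\frac{\beta_k^2\nu_k^2}2\,\psi''(t_k).$$
Since $\psi''\le2$, the safeguard forces $\beta_k^2\le1-\mu/96$. Thus $(1-\beta_k)\nu_k\ge\mu S/192>30u$, contradicting (13). The speed is at most $2S$, and (12) applies.

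**The term $\sqrt{\bar L\ell}$.** Let $\psi=\frac12\|\cdot\|^2$ and $\lambda=\ell/\bar L$. Denote coordinates by superscripts, fix $x^0:=b>0$, and take
$$f(x)=\frac{\bar L}8\sum_{i=1}^d(x^i-x^{i-1})^2-\frac{\underline L}8\|x\|^2,\qquad h(x)=I_{[0,b]^d}(x)-\frac\alpha8\|x\|^2,$$
where $I$ is the indicator function. The curvature conditions hold, and the initial gap is at most $b^2(\bar L+\ell d)/8$. The subproblem is separable and strongly convex. For any parameters, $x_k$ is therefore supported on the first $k$ coordinates.

Let $x\in[0,b]^d$ have $x^d=0$, and extend it by zeros. Let $j\ge0$ be the last index with $x^j=b$, and put $r_i=x^{i+1}-2x^i+x^{i-1}+\lambda x^i$. If $x^i=0$, then $r_i\ge0$, so the normal cone cannot reduce the residual in that coordinate. Consequently,
$$\operatorname{dist}(0,\partial\Phi(x))\ge\frac{\bar L}4\Big(\sum_{i>j}r_i^2\Big)^{1/2}.$$

Let $v(t)=t/(1+\lambda t^2/24)$. Then $v''\ge-\lambda v/4$ on $[0,\infty)$, and $v(t)\le4v(m)$ whenever $m\ge1$ and $|t-m|\le1$. Hence $v(m+1)-2v(m)+v(m-1)+\lambda v(m)\ge0$. Summation by parts gives
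$$\sum_{m\ge1}r_{j+m}v(m)\ge bv(1)\ge b/2.$$
Since $\sum_mv(m)^2\le C\lambda^{-3/2}$, we obtain $\operatorname{dist}(0,\partial\Phi(x))\ge c\bar Lb\lambda^{3/4}$.

Choose $b=C\varepsilon\lambda^{-3/4}/\bar L$ so that this exceeds $\varepsilon$, and $d=\lfloor4\Delta/(\ell b^2)\rfloor$. For small $\varepsilon$, the gap is at most $\Delta$ and $d\ge c\sqrt{\bar L\ell}\,\Delta\varepsilon^{-2}$. No $x_k$ with $k<d$ is $\varepsilon$-stationary. ∎

### A.6 Proof of Theorem 3

The chain in A.5 works for all parameter sequences, so two terms remain.

**The term $\gamma$.** Take the ramp with $h=0$ and the Euclidean kernel. Let $V_1=\gamma^2/2$, $V_\Gamma=0$ and $S=3s/\sqrt{V_1}$. Set $e_k=3s$ if $|\nu_k|\ge S$, and $e_k=0$ otherwise. Then $|e_k|\le\sqrt{V_1}|\nu_k|$, as required.

If $\eta s\le S$, induction gives $\nu_k\le2S$, and (12) applies. If $\eta s>S$, then $\nu_1=\eta s$ and $\nu_k\le-\eta s$ for all $k\ge2$. In that case the iterates never reach $X$ when $\varepsilon$ is small.

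**The kernel term.** We build the kernel during the run, in the manner of a resisting oracle (Nemirovski and Yudin 1983).

*Step 1: normalization.* Let $c_1$ be a sufficiently small absolute constant, $\kappa=c_1\mu$ and $a=1/(1-\mu/3)$. On $\mathbb R^2$ take $h=0$ and
$$f(t,z)=\phi(t)+\tfrac12c_1^2\kappa^2\bar Lz^2,\qquad\psi=a\big(\tfrac12\|\cdot\|^2+r\big),$$
where $r$ will be smooth with $\|\nabla^2r\|\le\mu/3$. Then Assumption 1 holds.

Measure lengths in units of $\eta s/a$, rescaling $r$ so that its Hessian bound is unchanged. Put $\omega=c_1\kappa\sqrt{\eta\bar L/a}\le c_1\kappa$. On the linear part of the ramp, the update is
$$x_{k+1}=\bar x_k-g_k+b_k,\qquad g_k=(-1,\omega^2\bar z_k),\qquad b_k=\nabla r(\bar x_k)-\nabla r(x_{k+1}).\tag{14}$$
Write $x_k-x_{k-1}=(\nu_k,w_k)$ and $R=16/(\kappa\omega)$. We will prove
$$\nu_k\le CR\log(1/\omega).\tag{15}$$
The construction stops after the number of steps claimed in the theorem, or earlier if $\bar t_k$ leaves the linear part of the ramp.

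*Step 2: the kernel.* Start with $r=0$. After the rule has chosen $\beta_k$, call step $k$ *active* if $\bar t_k\ge R+\max_{j\le k}t_j$. A step that is not active is computed with the current kernel. At an active step, define $x_{k+1}=\bar x_k-g_k+b_k$ using the first applicable case:

- *Seed.* If step $k-1$ was not active, take $b_k=(0,\pm\kappa)$, with the sign chosen so that $|w_{k+1}|\ge\kappa$.
- *Pump.* If $\omega^2|\bar z_k|<5/\kappa$, take $b_k=(0,\kappa\omega^2|\bar z_k|\operatorname{sign}w_k)$.
- *Brake.* Otherwise, take $b_k=(-5,0)$.

In each case $\|b_k\|\le2\kappa\rho_k\le5$, where $\rho_k=\frac12\min\{\|g_k\|,5/\kappa\}$.

Fix a smooth function $\chi$ that is supported in the open unit ball and equals $1$ near $0$. At each active step, add to $r$ the bump
$$r_k(x)=-\langle b_k,x-x_{k+1}\rangle\,\chi\big((x-x_{k+1})/\rho_k\big).$$
It satisfies $\nabla r_k(x_{k+1})=-b_k$. It vanishes near $\bar x_k$, because $\|x_{k+1}-\bar x_k\|\ge(1-\kappa)\|g_k\|\ge\rho_k$. For an absolute constant $C_0\ge1$,
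$$\|\nabla r_k\|\le5C_0,\qquad\|\nabla^2r_k\|\le2C_0\kappa\le\mu/3.$$

Put $B=10C_0+1$ and $\rho=B+3/\kappa$. For small $c_1$ we have $R\ge20\rho^2$. We check by induction that the bumps are disjoint and do not alter earlier steps. If this holds so far, then $\|b_j\|\le B-1$ and $|t_{j+1}-\bar t_j|\le B$ at all earlier steps. Both $\bar t_k$ and $t_{k+1}$ exceed every $t_j$, $j\le k$, by at least $R-4$. So $\bar x_k$ lies outside the old bumps, and the new bump misses the old bumps and all earlier points.

The final kernel therefore has the required Hessian bound, satisfies (14), and reproduces all information given to the rule. Each subproblem has a unique solution, so the constructed sequence is the actual run.

*Step 3: the iterates retreat very little.* We claim that
$$\max_{j\le k}t_j-t_k\le6\rho^2\le R.\tag{16}$$
Write $\nu_{k+1}=\beta_k\nu_k+F_k$. Then $|F_k|\le B$, and $F_k=1$ unless $t_{k+1}$ is within $\rho$ of the abscissa of a bump centre. These abscissas are at least $R-4$ apart.

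A maximal sequence of backward steps begins with $F_k<0$. Its first step thus has length at most $B$ and ends within $\rho$ of such an abscissa $t^\circ$. All its steps ending at or above $t^\circ-\rho$ have length at most $2\rho$.

Each further backward step is at most $B$ longer than its predecessor, so inductively it cannot reach the $\rho$-neighbourhood of another abscissa. It therefore has $F_k=1$ and is shorter than its predecessor by at least $1$. These further steps have total length at most $2\rho^2$.

Every backward step thus lies in one of the disjoint intervals $[t^\circ-3\rho^2,t^\circ+3\rho^2]$. If $j<k$ and $t_k<t_j$, then $[t_k,t_j]$ is covered by backward steps and hence lies in a single such interval. This proves (16).

It follows that a step that is not active has $\beta_k\nu_k\le2R$, and so $\nu_{k+1}\le2R+B$.

*Step 4: the oscillation is bounded.* Let $A_k^2=\omega^2z_k^2+w_k^2$. Split a step into the *damping* $w_k\mapsto u=\beta_kw_k$ and the *move*
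$$\bar z_k=z_k+u,\qquad w_{k+1}=u-\omega^2\bar z_k+b_k^{(2)},\qquad z_{k+1}=z_k+w_{k+1},$$
where $b_k^{(2)}$ is the second coordinate of $b_k$. Let $A\le A_k$ be the amplitude after damping. If $b_k^{(2)}=0$, direct expansion gives
$$A_{k+1}^2=A^2-(1-\omega^2)\omega^4\bar z_k^2-\omega^2u^2\le(1-\omega^2/4)A^2.$$
In general, therefore, $A_{k+1}\le(1-\omega^2/8)A_k+2B$. Since $A_0=0$,
$$A_k\le16B/\omega^2.\tag{17}$$

*Step 5: a potential.* For a nonzero state write $(\omega z,w)=A(\sin\varphi,\cos\varphi)$, and define
$$W=\log A+\frac\kappa{16}\sin4\varphi,\qquad\Pi=\nu-\frac R2W.$$
We show that $\Pi$ does not increase in a pump step or a brake step.

Consider the damping first. Along the flow $\dot w=-w$, the derivatives of $\log A$ and $\varphi$ are $-\cos^2\varphi$ and $\sin\varphi\cos\varphi$. So the damping lowers $W$ by at most $2\log(1/\beta_k)$. An active step has $\beta_k\nu_k\ge R$, so the damping lowers the speed by
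$$(1-\beta_k)\nu_k\ge R(1/\beta_k-1)\ge R\log(1/\beta_k).$$
Thus the damping does not increase $\Pi$.

Now let $(A,\varphi)$ be the state after damping. Put $\vartheta=\kappa$ for a pump and $\vartheta=0$ for a brake. With absolute implied constants, the move gives
$$\omega z_{k+1}/A=\sin\varphi+\omega\cos\varphi+\mathcal O(\omega^2),$$
$$w_{k+1}/A=\cos\varphi-\omega\sin\varphi+\vartheta\omega|\sin\varphi|\operatorname{sign}(\cos\varphi)+\mathcal O(\omega^2).$$
Hence $\log A$ changes by $\vartheta\omega|\sin\varphi\cos\varphi|+\mathcal O(\omega^2)$, and $\varphi$ changes by $\omega+\mathcal O(\kappa\omega)$. The change in $W$ is
$$\vartheta\omega|\sin\varphi\cos\varphi|+\frac{\kappa\omega}4\cos4\varphi+\mathcal O(c_1\kappa\omega).$$
Note that $|\sin\varphi\cos\varphi|\ge\frac14(1-\cos4\varphi)$. For small $c_1$ we conclude:

- A pump raises $W$ by at least $\kappa\omega/8=2/R$, and raises the speed by $1$.
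- A brake lowers $W$ by at most $\kappa\omega/2=8/R$, and lowers the speed by $4$.

In neither case does the move increase $\Pi$.

*Step 6: conclusion.* Step $0$ is not active, so every maximal sequence of active steps starts with a seed. After the seed, $A\ge\kappa$, and $\nu\le2R+B+1$ by Step 3. Step 5 and (17) show that throughout the rest of the sequence
$$\nu\le2R+B+1+\frac R2\Big(1+\log\frac{16B}{\kappa\omega^2}\Big).$$
This proves (15).

Let $y=\sqrt{\eta\bar L/a}\le1$. In the original units, the speed is at most
$$\frac{Cs}{\mu^2\bar L}\,y\log\frac1{c_1^2\mu y}\le\frac{Cs\log(2/\mu)}{\mu^2\bar L}.$$
Applying (12) completes the proof. ∎

### A.7 Proof of Proposition 1

With exact gradients, the descent estimate in the proof of Lemma 1 of Wang et al. (2024) gives
$$\eta\big(\Phi(x_{k+1})-\Phi(x_k)\big)\le(1+\eta\underline L)D_\psi(x_k,\bar x_k)-(1-\eta\alpha)D_\psi(x_k,x_{k+1}).$$
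Here $1-\eta\alpha\ge\delta$, the safeguard (2) holds, and each epoch begins with $\bar x_k=x_k$. An epoch of path length $P$ therefore lowers $\Phi$ by at least
$$\frac{\delta_0}\eta\sum_{k\in I_j}D_\psi(x_k,x_{k+1})\ge\frac{c\bar LP^2}{T^2}.$$
In particular, all epoch endpoints lie in $\{\Phi\le\Phi(x_0)\}$. Let $\rho=c_0/(4HT)$. At most $CH^2T^4\Delta/\bar L$ epochs have $P\ge\rho/2$.

In any other epoch, the iterates and the trial extrapolated points lie in the open ball of radius $\rho$ about $x_{jT}$. Use the inner product defined by $\exp(-H\rho)\nabla^2\psi(x_{jT})$, a matrix between $I/2$ and $MI$. This changes neither the iteration nor Definition 1. In the new norm, $h$ is $2\alpha$-weakly convex, and Assumption 1(i) holds on the ball with $\mu=\exp(2H\rho)-1\le c_0/T$.

The calculation in A.4 shows that (2) never fails in this epoch. The proofs of Lemmas 1 and 2 use $\psi$ only on the ball, so they apply with the constants $2\bar L$ and $2\ell$. Returning to the original norm,
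$$\operatorname{dist}(0,\partial\Phi(x_{(j+1)T}))^2\le\frac{CM\bar L}{T^2}\big(\Phi(x_{jT})-\Phi(x_{(j+1)T})\big).$$
At most $CM\bar L\Delta/(T^2\varepsilon^2)$ such epochs can end at a point that is not $\varepsilon$-stationary. Adding the two counts and one further epoch, and multiplying by $T$, gives the claim. ∎
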